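# A short proof of the deconvolution rate under Fourier-oscillating noise, for curves with a finite left endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Meister (2011) proved that a Sobolev-smooth curve with a finite left endpoint can be estimated on compact intervals at the classical ordinary smooth deconvolution rate, even when the characteristic function of the error has periodic zeros. Their argument reconstructs the curve from an auxiliary function by solving a linear system. We prove the same theorem, for the same estimator and under the same conditions, without the reconstruction. We also give a self-contained proof that their cross-validation bandwidth for the sinc kernel is rate-adaptive. This second result assumes moments of all orders, a square integrable density for the contaminated variable, and a lower bound on the variance term that is implicit in the original proof.

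**Keywords:** cross-validation; deconvolution; errors-in-variables regression; kernel smoothing; zeros of the characteristic function.

**AMS subject classification:** 62G07, 62G08.

## 1 Introduction

We consider the estimation of a curve that can be observed only through its convolution with a known error density. Standard estimators divide by the characteristic function of the error, which is a difficulty for uniform errors and others whose characteristic function vanishes periodically. The main theorem of Delaigle and Meister (2011), their Theorem 4.1, concerns ordinary smooth errors of this kind. It shows that the zeros do not slow the convergence of the mean integrated squared error (MISE) on a compact interval, if the curve belongs to a Sobolev class and vanishes to the left of a known point.

In this paper we derive that theorem from one observation. The risk is measured on a bounded interval, so we are free to alter the target outside it. Adding distant translates of the curve changes nothing on the interval, but it can make the Fourier transform of the target vanish wherever that of the error does. The estimator of Delaigle and Meister is the classical deconvolution estimator of such an altered target. The reconstruction stage of their argument can therefore be dropped. What remains is the bias–variance calculation that is needed even when there are no zeros.

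In Section 2 we describe the model, the earlier arguments and the estimator, and in Section 3 we state the main theorem. Section 4, which is not needed for that theorem, treats cross-validation under further conditions stated there. The proofs are in Section 5, and use no result from the deconvolution literature.

## 2 Deconvolution

### 2.1 Model

Write $\ell^{\rm ft}(t)=\int e^{itx}\ell(x)\,dx$, in the sense of Plancherel when $\ell\in L_2(\mathbb R)$. The target is a function $f$, the error density $f_\delta$ is known, and $\xi=f*f_\delta$. The data provide an estimator $\widehat\Phi$ of $\xi^{\rm ft}=f^{\rm ft}f_\delta^{\rm ft}$ with

$$\sup_t E\big|\widehat\Phi(t)-\xi^{\rm ft}(t)\big|^2\le c_0/n, \tag{2.1}$$

where $c_0$ does not depend on $f$. In density deconvolution, for instance, $\widehat\Phi$ is the empirical characteristic function of the contaminated sample. For a known $a$ and constants $\beta,C>0$, the target belongs to

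$$\mathcal F=\Big\{f\in L_2(\mathbb R):\ \operatorname{supp}f\subseteq[a,\infty),\ \int|f^{\rm ft}(t)|^2(1+|t|^{2\beta})\,dt\le C\Big\}, \tag{2.2}$$

and we estimate it on $[a,b]$, where $b>a$ is fixed.

### 2.2 Fourier-oscillating errors

The errors we consider satisfy

$$|f_\delta^{\rm ft}(t)|\ge c_1|\sin(\pi t/\lambda)|^\nu(1+|t|)^{-\alpha}\quad\text{for all }t, \tag{2.3}$$

where $c_1,\lambda,\alpha>0$ and $\nu$ is a positive integer. Without the sine factor, the kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990) applies, and the classical rate is $n^{-2\beta/(2\beta+2\alpha+1)}$; see Fan (1991). Hall and Meister (2007) show that zeros can force a slower rate when the support of the target is unrestricted.

Groeneboom and Jongbloed (2003) exploit a finite left endpoint in the case of uniform errors. There a telescoping sum inverts the convolution.

Delaigle and Meister (2011) treat all errors satisfying (2.3). They first estimate an auxiliary function, which they identify as a finite difference of $f$ of order $\nu$. For each $x$, they then form a linear system linking the values of the two functions on a lattice through $x$, and use the support condition to make it finite. They solve the system and carry the solution back to the Fourier domain, where they bound the bias and the variance.

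Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) invert Laplace transforms off the imaginary axis and expand the resulting kernels in series of translates. They allow target densities with two infinite tails. However, they require the Laplace transform of the error to exist in a strip, which (2.3) does not guarantee. The original argument is the simplest earlier proof we know of for the theorem considered here.

### 2.3 The estimator

Given a kernel $K$, a bandwidth $h>0$ and a multiplier $Q$, let

$$\widehat f_h(x)=\frac1{2\pi}\int e^{-itx}K^{\rm ft}(ht)\,\frac{Q(t)}{f_\delta^{\rm ft}(t)}\,\widehat\Phi(t)\,dt. \tag{2.4}$$

Put $\tau=2\pi/\lambda$ and $J=\lceil(b-a)/\tau\rceil$. On $[a,b]$, the estimator of Delaigle and Meister (2011, equation (4.24)) is (2.4) with

$$Q(t)=(e^{i\tau t}-1)^\nu\sum_{j=0}^J\eta_je^{ij\tau t}. \tag{2.5}$$

Their weights are defined by $(\eta_0,\dots,\eta_J)\,\mathbf\Gamma=(1,0,\dots,0)$. Here $\mathbf\Gamma$ is the invertible triangular matrix $(\gamma_{k-j})_{0\le j,k\le J}$, and $\gamma_k$ is the coefficient of $z^k$ in $(z-1)^\nu$.

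Only two properties of the multiplier matter.

**(Q1)** $Q(t)=1+\sum_j q_je^{is_jt}$, where the sum is finite and every $s_j$ exceeds $b-a$.

**(Q2)** $|Q(t)|\le B(1+|t|)^\alpha|f_\delta^{\rm ft}(t)|$ for all $t$, with $B$ a constant.

The first says that multiplying $f^{\rm ft}$ by $Q$ only adds copies of $f$ that start to the right of $b$. The second says that $Q$ cancels the zeros of $f_\delta^{\rm ft}$. Moving unwanted copies of a signal out of the window of interest is also the principle of shift methods in signal restoration; see Novikov-Borodin (2019).

**Example 1.** No weights are needed to construct such a multiplier. Take an integer $L>(b-a)/\tau$ and

$$Q(t)=(1-e^{iL\tau t})^\nu. \tag{2.6}$$

Expanding the power gives (Q1), and (Q2) follows from (2.3) and $|\sin Lx|\le L|\sin x|$. Thus a finite difference whose step is longer than the interval does not have to be inverted at all.

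## 3 Asymptotic properties

With the multiplier (2.5), the next result is Theorem 4.1 of Delaigle and Meister (2011).

**Theorem 3.1** (Ordinary smooth errors with periodic zeros)**.** *Assume (2.1) and (2.3). Let $K\in L_2(\mathbb R)$ satisfy $\|K^{\rm ft}\|_\infty\le1$, $\operatorname{supp}K^{\rm ft}\subseteq[-1,1]$, and $|K^{\rm ft}(t)-1|=O(|t|^\beta)$ as $t\to0$. Let $Q$ be given by (2.5), or be any other fixed multiplier satisfying (Q1) and (Q2). If $h\asymp n^{-1/(2\beta+2\alpha+1)}$, then*

$$\sup_{f\in\mathcal F}E\int_a^b|\widehat f_h(x)-f(x)|^2dx=O\big(n^{-2\beta/(2\beta+2\alpha+1)}\big).$$

**Remark 1.** *(Several periods).* The proof uses (2.3) only through (Q2) and the fact that $f_\delta^{\rm ft}\ne0$ almost everywhere. Suppose the sine factor in (2.3) is replaced by a finite product $\prod_l|\sin(\pi t/\lambda_l)|^{\nu_l}$, as for a sum of uniform errors of different widths. Since (Q1) is preserved under products, the product of the corresponding multipliers (2.6) gives the same rate.

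## 4 The cross-validation bandwidth

Suppose now that we observe i.i.d. pairs of real random variables $(W_j,Y_j)$, $1\le j\le n$, where $W_1$ has a density $f_W$ and

$$E(Y_1e^{itW_1})=\xi^{\rm ft}(t),\qquad \|f_W\|_2\le M,\qquad E|Y_1|^p\le M_p\ \text{ for all }p\ge1. \tag{4.1}$$

This covers errors-in-variables regression, where $W=X+\delta$, $Y=g(X)+\varepsilon$ and $f=gf_X$. It suffices there that $X$ and $\delta$ be independent, $g$ be bounded, $f_X\in L_2(\mathbb R)$, and $\varepsilon$ have all moments and mean zero given $(X,\delta)$. Density deconvolution is the case $Y\equiv1$. Put

$$\widehat\Phi(t)=\frac1n\sum_{j}Y_je^{itW_j},\qquad \widehat\Psi(t)=\frac1{n(n-1)}\sum_{j\ne l}Y_jY_le^{it(W_j-W_l)},\qquad w=\big|Q/f_\delta^{\rm ft}\big|^2 .$$

Then (2.1) holds with $c_0=M_2$. For the sinc kernel, $K^{\rm ft}=1_{[-1,1]}$, the bandwidth of Delaigle and Meister (2011, equation (5.29)) is $1/\widehat k$, where $\widehat k$ minimizes

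$${\rm CV}(k)=\int_{-k}^k\big\{c/n-\widehat\Psi(t)\big\}w(t)\,dt$$

over the integers $1\le k\le N=\lfloor n^{1/(2\alpha+1)}\rfloor$. They take $c=c_0$, while we allow any fixed $c>0$. We assume that, for some $c_2>0$,

$$\int_{-k}^kw(t)\,dt\ge c_2k^{2\alpha+1}\quad\text{for all integers }k\ge1. \tag{4.2}$$

**Theorem 4.1** (Rate-adaptivity)**.** *Assume (2.3) and (4.2), with $Q$ as in Theorem 3.1, and let $K$ be the sinc kernel. Then*

$$E\int_a^b|\widehat f_{1/\widehat k}(x)-f(x)|^2dx=O\big(n^{-2\beta/(2\beta+2\alpha+1)}\big),$$

*uniformly over $f\in\mathcal F$ and over the distributions satisfying (4.1) with given $M$ and $M_p$.*

**Remark 2.** *(The lower bound).* Condition (4.2) is not listed in Theorem 5.1 of Delaigle and Meister (2011), and we do not claim adaptivity without it. Their proof uses it when it bounds the population criterion from below by a multiple of $n^{-1}h^{-2\alpha-1}+h^{2\beta}$. It does not follow from (2.3), which remains true when $\alpha$ is increased. For the periodic multipliers (2.5) and (2.6), it holds whenever $|f_\delta^{\rm ft}(t)|\le{\rm const.}\,(1+|t|)^{-\alpha}$.

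**Remark 3.** *(Comparison).* The original adaptivity result is restricted to a subclass of $\mathcal F$ whose Fourier tails are bounded both above and below. Its proof rests on a moment bound, their (7.38), obtained by partitioning and combinatorial arguments that are deferred to a longer version of the paper. Our proof covers all of $\mathcal F$. It needs no concentration inequality for the bias, and it treats the linear and quadratic parts of the criterion as one martingale. The martingale treatment of U-statistics is classical; see Hall (1984).

## 5 Proofs

**Proof of Theorem 3.1:** We first check that (2.5) satisfies (Q1) and (Q2). For $0\le k\le J$, the coefficient of $e^{ik\tau t}$ in (2.5) is $\sum_j\eta_j\gamma_{k-j}$. By the definition of the weights, this is $1$ for $k=0$ and $0$ otherwise. All remaining frequencies are at least $(J+1)\tau>b-a$, so (Q1) holds. Property (Q2) follows from (2.3), because $|e^{i\tau t}-1|=2|\sin(\pi t/\lambda)|$.

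Now let $f_Q=f+\sum_jq_jf(\cdot-s_j)$, so that $f_Q^{\rm ft}=Qf^{\rm ft}$. If $x\le b$ then $x-s_j<a$, and hence $f_Q=f$ on $[a,b]$. By (2.1) and (Q2), the compactly supported integrand in (2.4) is almost surely square integrable. Parseval's identity gives

$$
\begin{aligned}
2\pi\int_a^b|\widehat f_h-f|^2&\le2\pi\int_{\mathbb R}|\widehat f_h-f_Q|^2\\
&=\int\Big|K^{\rm ft}(ht)\frac{Q(t)}{f_\delta^{\rm ft}(t)}\big\{\widehat\Phi(t)-\xi^{\rm ft}(t)\big\}+\big\{K^{\rm ft}(ht)-1\big\}Q(t)f^{\rm ft}(t)\Big|^2dt .
\end{aligned}\tag{5.1}
$$

The conditions on $K$ imply that $|K^{\rm ft}(t)-1|\le A|t|^\beta$ for all $t$ and some constant $A$. We use $|u+v|^2\le2|u|^2+2|v|^2$ and take expectations. Applying (2.1) and (Q2) to the first term, and (2.2) to the second, we obtain

$$\pi E\int_a^b|\widehat f_h-f|^2\le\frac{B^2c_0}{n}\int_{-1/h}^{1/h}(1+|t|)^{2\alpha}dt+A^2\|Q\|_\infty^2\,C\,h^{2\beta}.$$

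The right side does not depend on $f$. For the given $h$, both terms are $O(n^{-2\beta/(2\beta+2\alpha+1)})$. ■

For Theorem 4.1 we use a weak form of the inequality of Rosenthal (1970) and Burkholder (1973), whose standard proof we include.

**Lemma 5.1.** *Let $p\ge4$, and let $d_1,\dots,d_n$ be martingale differences in a separable real Hilbert space. Write $E_{l-1}$ for expectation given the past. If $E(E_{l-1}\|d_l\|^2)^{p/2}\le\sigma^p$ and $E\|d_l\|^p\le\theta^p$ for all $l$, then*

$$\mu:=\max_{m\le n}E\|d_1+\dots+d_m\|^p\le C_p\big(n^{p/2}\sigma^p+n\theta^p\big),$$

*where $C_p$ depends only on $p$.*

**Proof:** Taylor's formula gives

$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+C_p'\big(\|x\|^{p-2}\|y\|^2+\|y\|^p\big).$$

Take $x=d_1+\dots+d_{l-1}$ and $y=d_l$, so that the linear term has mean zero. Conditioning on the past, using Hölder's inequality and summing over $l$, we get $\mu\le C_p'n(\mu^{1-2/p}\sigma^2+\theta^p)$. As $\mu$ is finite, either $\mu^{2/p}\le2C_p'n\sigma^2$ or $\mu\le2C_p'n\theta^p$. ■

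**Proof of Theorem 4.1:** We write $\lesssim$ for inequality up to a constant that does not depend on $n$, $k$, $f$ or the distribution of the data. Let $\phi=\xi^{\rm ft}$, $\Delta=\widehat\Phi-\phi$ and $I_k=[-k,k]$. For a set $S$, let $\langle u_1,u_2\rangle_S={\rm Re}\int_Su_1\bar u_2w$, with associated norm $\|\cdot\|_S$. Put

$$r=\lfloor n^{1/(2\beta+2\alpha+1)}\rfloor\le N,\qquad\rho=r^{2\alpha+1}/n\asymp r^{-2\beta},$$

so that $\rho$ is of the order of the claimed rate. By (Q2), (2.1) and (2.2),

$$n^{-1}\int_{I_r}w\lesssim\rho,\qquad E\|\Delta\|_{I_r}^2\lesssim\rho,\qquad\|\phi\|^2_{\mathbb R\setminus I_r}=\int_{|t|>r}|Qf^{\rm ft}|^2\lesssim\rho. \tag{5.2}$$

For the sinc kernel, (5.1) becomes

$$2\pi\int_a^b|\widehat f_{1/\widehat k}-f|^2\le\|\phi\|^2_{\mathbb R\setminus I_{\widehat k}}+\|\Delta\|^2_{I_{\widehat k}}.$$

We show that each term has expectation $O(\rho)$.

*The bias term.* Let $S=I_r\setminus I_{\widehat k}$, which may be empty. Since ${\rm CV}(\widehat k)\le{\rm CV}(r)$, we have $\int_S\widehat\Psi w\le cn^{-1}\int_Sw$. Also $|\widehat\Phi|^2=(1-1/n)\widehat\Psi+n^{-2}\sum_jY_j^2$, and so

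$$\|\widehat\Phi\|_S^2\le\Big(c+\frac1n\sum_jY_j^2\Big)\frac1n\int_{I_r}w .$$

The required bound follows from (5.2), because

$$\|\phi\|^2_{\mathbb R\setminus I_{\widehat k}}\le\|\phi\|^2_{\mathbb R\setminus I_r}+2\|\Delta\|^2_{I_r}+2\|\widehat\Phi\|_S^2 .$$

*The variance term.* It suffices to find a constant $\kappa\ge1$ such that

$$P(\widehat k>\kappa r)\lesssim n^{-4}. \tag{5.3}$$

Indeed, $|\Delta|\le n^{-1}\sum_j|Y_j|+E|Y_1|$ and $\int_{I_N}w\lesssim n$, so $E\|\Delta\|_{I_N}^4\lesssim n^2$. The Cauchy–Schwarz inequality then gives

$$E\|\Delta\|^2_{I_{\widehat k}}\le E\|\Delta\|^2_{I_{\kappa r}}+\big\{E\|\Delta\|_{I_N}^4\,P(\widehat k>\kappa r)\big\}^{1/2}\lesssim\rho+n^{-1}\lesssim\rho .$$

To prove (5.3), fix an integer $k$ with $\kappa r<k\le N$. Let now $S=I_k\setminus I_r$ and $v=k^{2\alpha+1}$, and define

$$Z_l(t)=Y_le^{itW_l}-\phi(t),\qquad H_l=(n-1)\phi+\sum_{j<l}Z_j,\qquad d_l=\langle Z_l,H_l\rangle_S .$$

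The $d_l$ are martingale differences, and

$$\int_S\widehat\Psi w=\binom n2^{-1}\sum_{j<l}\langle\phi+Z_j,\phi+Z_l\rangle_S=\|\phi\|_S^2+\binom n2^{-1}\sum_ld_l .$$

If $\widehat k=k$, then ${\rm CV}(k)\le{\rm CV}(r)$, so the left side is at least $cn^{-1}\int_Sw$. By (4.2) and (5.2),

$$\binom n2^{-1}\sum_ld_l\ge\frac{cc_2v}{n}-O(\rho)\ge\frac{cc_2v}{2n}\qquad\text{on }\{\widehat k=k\}. \tag{5.4}$$

The last step holds for a sufficiently large constant $\kappa$, since $\rho\le\kappa^{-2\alpha-1}v/n$.

Let $p\ge4$. From $\int_Sw\lesssim v$ and (4.1) we get $E\|Z_l\|_S^p\lesssim v^{p/2}$, and from (5.2) we get $n^2\|\phi\|_S^2\lesssim nv$. Lemma 5.1, applied to the $Z_j$, therefore yields $E\|H_l\|_S^p\lesssim(nv)^{p/2}$.

Next take a nonrandom $u$ with $\|u\|_S=1$, and put $G(x)=\int_Se^{itx}\bar u(t)w(t)\,dt$. The Cauchy–Schwarz inequality gives $\|G\|_\infty^2\lesssim v$. Parseval's identity gives $\|G\|_2^2=2\pi\int_S|u|^2w^2\lesssim v/k$, since $w\lesssim k^{2\alpha}$ on $S$. As $\langle Z_1,u\rangle_S$ equals ${\rm Re}\{Y_1G(W_1)\}$ minus its mean,

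$$E\langle Z_1,u\rangle_S^2\le\big\{EY_1^4\,E|G(W_1)|^4\big\}^{1/2}\lesssim\big\{\|G\|_\infty^3\|G\|_2\|f_W\|_2\big\}^{1/2}\lesssim vk^{-1/4}.$$

Since $Z_l$ is independent of the past, it follows that

$$E_{l-1}d_l^2\lesssim vk^{-1/4}\|H_l\|_S^2,\qquad E|d_l|^p\le E\|Z_l\|_S^p\,E\|H_l\|_S^p .$$

Thus Lemma 5.1 applies to the $d_l$ with $\sigma^2\lesssim nv^2k^{-1/4}$ and $\theta^2\lesssim nv^2$. Using $k\le n$, we obtain

$$E\Big|\sum_ld_l\Big|^p\lesssim(nv)^p\big(k^{-p/8}+n^{1-p/2}\big)\lesssim(nv)^pk^{-p/8}.$$

By (5.4) and Markov's inequality, $P(\widehat k=k)\lesssim k^{-p/8}$. For $p>8$, summing over $k>\kappa r$ gives $P(\widehat k>\kappa r)\lesssim r^{1-p/8}$. Since $r$ grows like a positive power of $n$, a sufficiently large fixed $p$ yields (5.3). ■
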